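\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark}
\newtheorem{exx}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\var{\mathrm{Var}}
\def\re{\mathrm{Re}\,}
\def\eps{\varepsilon}

\begin{document}

\title{Regularly varying covariances\\ under an arbitrary renewal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete time stationary process is observed along an independent random walk with positive integer steps. If its covariance is regularly varying with index in $]-1,0[$, we give an equivalent of the sampled covariance which is valid for every sampling law, uniformly in this law, and a necessary and sufficient condition for long memory to survive. Earlier equivalents required a finite mean or a regularly varying tail. For aperiodic laws we prove a parallel result on spectral densities which vary regularly at zero with index in $]-1,0[$. If the law is aperiodic and its tail is regularly varying with index in $]-1,0[$, we characterise the processes for which the covariance equivalent holds, through the variance of their sample mean. Under a polynomial lower bound on the tail of an aperiodic law, we find the best decay exponents which follow from a power bound on the spectral density or on that variance. We also determine which poles of a generalised fractional process survive a non-deterministic sampling.
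\end{abstract}

{\bf Keywords:} Long memory, Renewal sampling, Regular variation, Seasonal long memory, Spectral density, Tauberian theorem

{\bf Mathematics Subject Classification:} 60G10 60K05 62M10 62M15 40E05

\section{Introduction}

This paper determines how much memory is left in a stationary process when it is observed at renewal times whose law need not have any regularity.

Let $\mathbf X=(X_n)_{n\ge0}$ be a real second order stationary process with covariance $\sigma_X$. Let $T_0=0$ and $T_n=\Delta_1+\dots+\Delta_n$, where the $\Delta_j$ are independent of each other and of $\mathbf X$, and have a common law $S$ on $\{1,2,\dots\}$. The sampled process $\mathbf Y$ is
\begin{equation}
Y_n=X_{T_n},\qquad n\ge 0 .
\end{equation}
We write $\bar S(x)=\P(T_1>x)$ and $m(x)=\E\min(T_1,x)$. The span of a non-deterministic law $S$ is the greatest common divisor of the differences between points of its support. The law is called aperiodic when its span is $1$.

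Sampling along a random walk goes back to Shapiro and Silverman \cite{SS}, who used it against aliasing. For ARMA processes its effect is explicit: the poles are transformed by the generating function of $S$ (see \cite{Kadi} and the references there).

The long-memory case was taken up by Philippe and Viano \cite{PV}. For $\sigma_X(h)=h^{-\alpha}L(h)$, with $0<\alpha<1$ and $L$ slowly varying and ultimately monotone, they proved that $\sigma_Y(h)\sim(\E T_1)^{-\alpha}\sigma_X(h)$ if $\E T_1<\infty$. They also showed that $\sigma_X(h)=O(h^{-\alpha})$ and
\begin{equation}\label{onesided}
\liminf_{x\to\infty}x^\beta\bar S(x)>0,\qquad 0<\beta<1,
\end{equation}
imply $\sigma_Y(h)=O(h^{-\alpha/\beta})$. Their lower bound has order $h^{-\alpha/\beta-\eps}$, where $\beta$ is now the supremum of the orders of the finite moments of $T_1$. They left open whether seasonal long memory survives when $\E T_1<\infty$. Continuous time is considered in \cite{PRV}.

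The most precise result we know is that of Ould Haye and Philippe \cite[Proposition 1]{OP}. It gives an equivalent of $\sigma_Y$ when $\sigma_X(h)\sim ch^{-\alpha}$ and $\bar S$ is regularly varying with index in $[-1,0[$. Its proof uses the limit law of the normalised walk, so it does not apply to a general $S$. The recent work \cite{OP2} also assumes a finite mean or a regularly varying tail. In the frequency domain, Ould Haye, Philippe and Robet \cite{OPR} found the behaviour at zero of the sampled spectral density for Poisson sampling in continuous time.

As in \cite{PV}, long memory means that the covariance is not absolutely summable, and short memory means that it is.

Section \ref{Gen} introduces a reference process whose sampled version can be computed for every $S$. The main result, Theorem \ref{main}, is in Section \ref{Law}. If $\sigma_X$ is regularly varying with index in $]-1,0[$, it gives an equivalent of $\sigma_Y$ with no assumption on $S$, and shows that long memory survives exactly when $\sum\sigma_X(n)/m(n)=\infty$. Theorem \ref{spec} is its spectral counterpart for aperiodic laws. In Section \ref{Proc}, $S$ is aperiodic and heavy tailed, and we weaken the assumption on $\mathbf X$. When $\bar S$ is regularly varying with index in $]-1,0[$, we obtain a necessary and sufficient condition on $\mathbf X$ for the equivalent to hold (Theorem \ref{converse}). Under (\ref{onesided}) alone, we show that the exponent $\alpha/\beta$ becomes $\min(\alpha/\beta,(1+\alpha)/2)$ if memory is measured by the spectral density, and $\alpha/2$ if it is measured by the variance of the sample mean (Theorem \ref{sharp}). Section \ref{Sea} answers the question of \cite{PV} on seasonal long memory.

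\section{Some features common to all sampling laws}\label{Gen}

The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. For Karamata's theorems and Potter's bounds we refer to \cite[Chapter 1]{BGT}.

\subsection{Spectral representation of the sampled process}

Let $\mu$ be the symmetric spectral measure of $\mathbf X$ on $[-\pi,\pi]$, and $\hat S(\lambda)=\E e^{i\lambda T_1}$. Then
\begin{equation}\label{cov}
\sigma_Y(h)=\E\,\sigma_X(T_h)=\int\hat S(\lambda)^h\mu(d\lambda),\qquad h\ge0 .
\end{equation}
If $S$ has span $q$, then $|\hat S(\lambda)|=1$ exactly when $q\lambda\in2\pi\Z$. So for aperiodic $S$ and $\delta>0$, the frequencies $|\lambda|>\delta$ contribute $O(\rho^h)$ to (\ref{cov}), with $\rho<1$. Let $a$ be the smallest point of the support of $S$, and $W=T_1-a$. We have
\begin{equation}\label{sym}
1-|\hat S(\lambda)|^2=\E\big(1-\cos\lambda(\Delta_1-\Delta_2)\big)\ge S(a)\,\E(1-\cos\lambda W).
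\end{equation}

The next lemma is the discrete time form of a formula of \cite{OPR}. It uses the Poisson kernel $P(z,x)=\frac1{2\pi}\frac{1-|z|^2}{|e^{ix}-z|^2}$.

\begin{Lem}\label{dens}
If $S$ is aperiodic and $\mu\{0\}=0$, then $\mathbf Y$ has the spectral density
\begin{equation}\label{fY}
f_Y(x)=\int P(\hat S(\lambda),x)\,\mu(d\lambda),
\end{equation}
which is continuous at every $x\neq0$. For $\delta>0$, the contribution of $|\lambda|>\delta$ is continuous on $[-\pi,\pi]$.
\end{Lem}
\begin{proof}
For $|z|<1$ and $h\ge0$ we have $\int_{-\pi}^\pi e^{ihx}P(z,x)dx=z^h$. Hence (\ref{fY}) follows from (\ref{cov}) and Fubini's theorem. Both continuity statements follow by dominated convergence, because the compact set $\hat S([-\pi,\pi])$ meets the unit circle only at $1$, and $\sup_{\delta\le|\lambda|\le\pi}|\hat S(\lambda)|<1$.
\end{proof}

\subsection{Three forms of regular long memory}

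From now on $0<\alpha<1$, and $r$ is a positive function, regularly varying at infinity with index $-\alpha$. After replacing $r$ by an equivalent function, we assume that it is continuous and nonincreasing on $]0,\infty[$, and constant on $]0,1]$. Put $v_X(n)=\var\big(n^{-1}\sum_{k=1}^nX_k\big)$. We use three conditions on $\mathbf X$.
\begin{description}
\item[(Cov)] $\sigma_X(n)\sim r(n)$ as $n\to\infty$.
\item[(Spec)] Near zero $\mu$ has a density, and $f_X(\lambda)\sim\dfrac{r(1/|\lambda|)}{2\Gamma(\alpha)\cos(\pi\alpha/2)\,|\lambda|}$ as $\lambda\to0$.
\item[(Var)] $v_X(n)\sim\dfrac{2r(n)}{(1-\alpha)(2-\alpha)}$ as $n\to\infty$.
\end{description}
Let $c_\alpha=1/(\Gamma(1+\alpha)\cos(\pi\alpha/2))$. Deligiannidis and Utev \cite[Theorem 1.1 and Lemma 2.2]{DU} proved that, with $\lambda\downarrow0$,
\begin{align}
\text{(Var)}&\iff\mu[-\lambda,\lambda]\sim c_\alpha r(1/\lambda),\label{DU1}\\
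v_X(n)=O(r(n))&\iff\mu[-\lambda,\lambda]=O(r(1/\lambda)).\label{DU2}
\end{align}
By Karamata's theorem and (\ref{DU1}), each of (Cov) and (Spec) implies (Var).

\subsection{A reference process}

The function $\Phi(s)=-\log\E e^{-sT_1}$ is an increasing bijection of $[0,\infty[$ with $\Phi(s)\ge s$. Since $s\,m(1/s)=\E\min(sT_1,1)$,
\begin{equation}\label{Phim}
(1-e^{-1})\,s\,m(1/s)\le1-e^{-\Phi(s)}\le s\,m(1/s).
\end{equation}
For $t>0$ define $b(t)\ge t$ by $t\,\Phi(1/b(t))=1$. Let $\nu$ be the finite measure on $]0,1]$ such that $\nu(]0,s])=r(1/s)/\Gamma(1+\alpha)$. Our two equivalents are
\begin{align}
R(h)&=\int e^{-h\Phi(s)}\nu(ds)=\frac1{\Gamma(1+\alpha)}\int_0^\infty r\big(b(h/u)\big)e^{-u}du,\label{R}\\
F(x)&=\frac1\pi\int\frac{\Phi(s)}{\Phi(s)^2+x^2}\,\nu(ds).\label{F}
\end{align}
For $h>0$, the two integrals in (\ref{R}) are both equal to $\int_0^\infty\nu\{h\Phi\le u\}e^{-u}du$. The function $R$ is decreasing, and $R(h)\ge e^{-h\Phi(s)}\nu(]0,s])$ for every $s>0$. Therefore
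\begin{equation}\label{Rlow}
R(h)\ge c\,r(b(h)),\qquad \rho^h=o(R(h))\quad\text{for every }0<\rho<1 .
\end{equation}

The reference process $\mathbf X^0$ is a mixture of AR(1) processes, as in Granger's aggregation scheme \cite{Gr}. Its covariance and spectral density are
$$
\sigma_0(n)=\int e^{-|n|s}\nu(ds),\qquad f_0(\lambda)=\int P(e^{-s},\lambda)\,\nu(ds),
$$
and its spectral measure is denoted by $\mu_0$. Computing its sampled covariance is a variant of the classical calculation of negative moments by Laplace transforms \cite{Cr}.

\begin{Lem}\label{ref}
The process $\mathbf X^0$ satisfies (Cov), (Spec) and (Var). For every $S$, its sampled version has covariance $R$ and a spectral density $F_0$ which is continuous outside zero and satisfies $F_0=F+O(1)$.
\end{Lem}
\begin{proof}
Karamata's theorem for Laplace transforms gives (Cov), hence (Var). Since $\E e^{-sT_h}=e^{-h\Phi(s)}$, the sampled covariance is $R$, and $F_0(x)=\int P(e^{-\Phi(s)},x)\nu(ds)$. Uniformly in $s>0$ and $|x|\le\pi$,
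$$
P(e^{-s},x)=\frac1\pi\sum_{k\in\Z}\frac{s}{s^2+(x+2\pi k)^2}=\frac1\pi\,\frac s{s^2+x^2}+O(1),
$$
so $F_0=F+O(1)$.

Let $G$ be the distribution function of a finite measure on $]0,\infty[$, regularly varying at zero with index $\omega\in]0,1[$. Integration by parts and Potter's bounds give, as $x\downarrow0$,
\begin{equation}\label{abel}
\frac1\pi\int\frac{u\,dG(u)}{u^2+x^2}\sim\frac{G(x)}{\pi x}\int_0^\infty\frac{\omega t^\omega}{1+t^2}dt=\frac{\omega}{2\cos(\pi\omega/2)}\frac{G(x)}x .
\end{equation}
Taking $G(u)=\nu(]0,u])$ proves (Spec).
\end{proof}

\section{Random sampling with an arbitrary law}\label{Law}

No moment or tail condition is imposed on $S$ in this section. We compare $\mathbf X$ with $\mathbf X^0$, first in the time domain and then in the frequency domain. In each domain sampling acts through a positive kernel, so no limit theorem for $T_h$ is needed.

\subsection{Equivalent of the covariance and loss of memory}

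\begin{Theo}\label{main}
Assume (Cov).
\begin{enumerate}[(i)]
\item For every sampling law, $\sigma_Y(h)\sim R(h)$. Moreover
$$
\sup_S\Big|\frac{\sigma_Y(h)}{R(h)}-1\Big|\longrightarrow0\qquad\text{as }h\to\infty,
$$
where the supremum is over all laws on $\{1,2,\dots\}$.
\item The process $\mathbf Y$ has long memory if and only if
\begin{equation}\label{crit}
\sum_{n\ge1}\frac{r(n)}{m(n)}=\infty .
\end{equation}
\end{enumerate}
\end{Theo}
\begin{proof}
The sequence $\eps_h=\sup_{n\ge h}|\sigma_X(n)/\sigma_0(n)-1|$ does not depend on $S$, and tends to zero by Lemma \ref{ref}. As $T_h\ge h$,
$$
|\sigma_Y(h)-R(h)|\le\E|\sigma_X(T_h)-\sigma_0(T_h)|\le\eps_h\,\E\sigma_0(T_h)=\eps_hR(h).
$$
This proves (i). Next, by (\ref{Phim}),
\begin{equation}\label{sumR}
\sum_{h\ge0}R(h)=\int\frac{\nu(ds)}{1-e^{-\Phi(s)}}\asymp\int\frac{\nu(ds)}{s\,m(1/s)} .
\end{equation}
We have $m(x)\le m(2x)\le2m(x)$ and $\nu(]2^{-k-1},2^{-k}])\sim c\,r(2^k)$. So the last integral is infinite exactly when $\sum_k2^kr(2^k)/m(2^k)=\infty$, which is equivalent to (\ref{crit}).
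\end{proof}

Part (ii) can also be derived from Erickson's estimate \cite{Er}, by which the renewal function has order $x/m(x)$.

\subsection{Regular variation and polynomial rates}

The following proposition places the earlier results within Theorem \ref{main}.

\begin{Prop}\label{rates}~
\begin{enumerate}[(i)]
\item $R$ is regularly varying if and only if $m$ is regularly varying with index $1-\beta$ for some $\beta\in]0,1]$. In that case $b$ is regularly varying with index $1/\beta$, and
\begin{equation}\label{RV}
R(h)\sim\frac{\Gamma(1+\alpha/\beta)}{\Gamma(1+\alpha)}\,r(b(h)).
\end{equation}
\item Let $r(x)\sim cx^{-\alpha}$ and $0<\beta\le1$. Then $R(h)=O(h^{-\alpha/\beta})$ if and only if $\liminf_{x\to\infty}x^{\beta-1}m(x)>0$.
\end{enumerate}
\end{Prop}
\begin{proof}
(i) $R$ is the Laplace--Stieltjes transform of
\begin{equation}\label{G}
G(u)=\nu\{\Phi\le u\}=r(b(1/u))/\Gamma(1+\alpha).
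\end{equation}
By Karamata's Tauberian theorem, $R$ is regularly varying with index $-\omega$ if and only if $r\circ b$ is, and then $R(h)\sim\Gamma(1+\omega)G(1/h)$. Since $1/r$ has a regularly varying asymptotic inverse, this amounts to regular variation of $b$ with index $1/\beta=\omega/\alpha$. This index is at least $1$ because $b(t)\ge t$. Equivalently, $\Phi$ is regularly varying at zero with index $\beta$. We conclude by applying the same theorem to $1-e^{-\Phi(s)}=s\int_0^\infty e^{-sx}dm(x)$.

(ii) By (\ref{Phim}), the condition on $m$ means that $\Phi(s)\ge cs^\beta$ on $]0,1]$. It gives $R(h)\le\int e^{-chs^\beta}\nu(ds)=O(h^{-\alpha/\beta})$. Conversely, this bound and (\ref{Rlow}) give $b(h)\ge ch^{1/\beta}$. Hence $\Phi(Ch^{-1/\beta})\ge1/h$, and $\Phi(s)\ge cs^\beta$ on $]0,1]$ by monotonicity.
\end{proof}

If $\E T_1<\infty$, then $b(h)\sim h\,\E T_1$ and (\ref{RV}) is the equivalent of \cite{PV}. Formula (\ref{RV}) also covers the regularly varying tails of \cite{OP}. Part (ii) replaces the sufficient condition (\ref{onesided}) by a necessary and sufficient one. In the next two examples $\sigma_X(n)\sim n^{-\alpha}$, and neither of the earlier equivalents applies.

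\begin{exx}\label{peter}
Let $S(2^k)=(1-2^{-\beta})2^{-\beta k}$ for $k\ge0$, with $0<\beta<1$. Then $\Phi(s)\asymp s^\beta$ on $]0,1]$. The tail is not regularly varying, so by the monotone density theorem neither is $m$. Thus $h^{\alpha/\beta}\sigma_Y(h)$ has positive and finite lower and upper limits, and they are different. Long memory survives if and only if $\beta\ge\alpha$.
\end{exx}

\begin{exx}
If $\bar S(x)\sim1/\log x$, then $\Phi(s)\sim1/\log(1/s)$ and $\log r(b(t))\sim-\alpha t$. Laplace's method in (\ref{R}) gives $\log\sigma_Y(h)\sim-2\sqrt{\alpha h}$.
\end{exx}

\subsection{Equivalent of the spectral density}

\begin{Theo}\label{spec}
Assume (Spec), and let $S$ be any aperiodic law. If (\ref{crit}) holds, then $F(x)\to\infty$ and $f_Y(x)\sim F(x)$ as $x\to0$. Otherwise $\mathbf Y$ has a spectral density which is continuous on $[-\pi,\pi]$.
\end{Theo}
\begin{proof}
Given $\eps>0$, choose $\delta$ such that $|f_X-f_0|\le\eps f_0$ for $0<|\lambda|\le\delta$. Apply Lemma \ref{dens} to $\mu$ and to $\mu_0$, and let $g_\eps$ be the difference of the two contributions of $|\lambda|>\delta$. Then $g_\eps$ is continuous on $[-\pi,\pi]$ and, as $P\ge0$,
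\begin{equation}\label{star}
|f_Y(x)-F_0(x)-g_\eps(x)|\le\eps F_0(x),\qquad x\ne0 .
\end{equation}
As $x\to0$, $F(x)$ increases to $\pi^{-1}\int\nu(ds)/\Phi(s)$. Under (\ref{crit}) this limit is infinite, by (\ref{sumR}), and then (\ref{star}) gives $f_Y\sim F_0\sim F$.

If (\ref{crit}) fails, $R$ is summable, so $F_0$ extends continuously to zero. By (\ref{star}), outside zero $f_Y$ is a uniform limit of functions which are continuous on $[-\pi,\pi]$. Hence it extends continuously too.
\end{proof}

For instance, if $S$ is aperiodic with finite mean, (\ref{abel}) applied to (\ref{G}) gives $f_Y(x)\sim(\E T_1)^{-\alpha}f_X(x)$. No second moment of $S$ and no smoothness of $f_X$ are required.

\section{Heavy-tailed sampling of an arbitrary process}\label{Proc}

We now drop (Cov) and (Spec). The covariance of $\mathbf X$ need not tend to zero, and $\mu$ may be singular. We first show that (Var) is enough for a large class of heavy-tailed laws, and that it is also necessary for regularly varying tails. We then examine what remains true under (\ref{onesided}) alone.

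\subsection{Regularisation of the covariance}

Suppose that $\bar S>0$ and that, for some $0<\beta_1\le\beta_2<1$,
\begin{equation}\label{H}
c\,u^{-\beta_2}\le\frac{\bar S(ux)}{\bar S(x)}\le C\,u^{-\beta_1},\qquad u,x\ge1 .
\end{equation}
This holds for regularly varying tails with index in $]-1,0[$, and in Example \ref{peter}.

\begin{Lem}\label{sector}
If $S$ is aperiodic and satisfies (\ref{H}), then for $0<|\lambda|\le\pi$
$$
1-|\hat S(\lambda)|\asymp|1-\hat S(\lambda)|\asymp\E|1-e^{i\lambda T_1}|\asymp\Phi(|\lambda|)\asymp\bar S(1/|\lambda|).
$$
Moreover $\Phi(us)\ge cu^{\beta_1}\Phi(s)$ whenever $u\ge1$ and $us\le\pi$.
\end{Lem}
\begin{proof}
See Appendix \ref{Asector}.
\end{proof}

The first comparison is the bounded angular ratio property from the theory of Ritt operators (see \cite{Dun,Cuny}). Part (i) below is a consequence of it of a kind which is familiar in that theory.

\begin{Prop}\label{reg}
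Let $S$ be aperiodic and satisfy (\ref{H}), and let $\mathbf X$ be any second order stationary process.
\begin{enumerate}[(i)]
\item $\mathbf Y$ has short memory if and only if $\int\mu(d\lambda)/\Phi(|\lambda|)<\infty$.
\item If $v_X(n)=O(r(n))$, then $\sigma_Y(h)=O(r(b(h)))$.
\item Under (Var), $\sigma_Y(h)\sim R(h)$, and the conclusions of Theorem \ref{spec} hold.
\end{enumerate}
\end{Prop}
\begin{proof}
(i) If $\mu\{0\}>0$, the integral is infinite and $\sigma_Y(h)\to\mu\{0\}$. Suppose that $\mu\{0\}=0$. Then $\sum_h|\sigma_Y(h)|\le\int(1-|\hat S|)^{-1}d\mu$. In the other direction, $\re(1-\rho\hat S)^{-1}\ge0$ for $0<\rho<1$, so Fatou's lemma gives
$$
\sum_{h\ge0}|\sigma_Y(h)|\ge\liminf_{\rho\uparrow1}\int\re\frac1{1-\rho\hat S}\,d\mu\ge\int\frac{1-|\hat S|}{|1-\hat S|^2}\,d\mu .
$$
We conclude by Lemma \ref{sector}.

(ii) By (\ref{DU2}) and Potter's bounds, for every $\alpha'>\alpha$,
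\begin{equation}\label{potter}
\mu[-u/b(t),u/b(t)]\le Cu^{\alpha'}r(b(t)),\qquad u,t\ge1 .
\end{equation}
For $2^k/b(h)\le|\lambda|\le\pi$, Lemma \ref{sector} gives $h(1-|\hat S(\lambda)|)\ge c2^{k\beta_1}$. Therefore
\begin{equation}\label{major}
\int e^{-h(1-|\hat S|)/2}d\mu\le Cr(b(h))\Big(1+\sum_{k\ge0}2^{k\alpha'}e^{-c2^{k\beta_1}}\Big)\le Cr(b(h)).
\end{equation}
The left side is at least $|\sigma_Y(h)|$.

(iii) Fix $0<\eta<1/4$. The constants $C$ below do not depend on $\eta$. Call cells the intervals $](1+\eps)^{-k-1},(1+\eps)^{-k}]$, $k\ge0$, and their mirror images. Let $\lambda,\lambda'$ lie in the same cell, and put $z=\hat S(\lambda)$, $z'=\hat S(\lambda')$, $\psi=1-|z|$. By Lemma \ref{sector},
$$
|z'-z|\le\E|1-e^{i(\lambda'-\lambda)T_1}|\le C\Phi(\eps|\lambda|)\le C\eps^{\beta_1}\psi .
$$
Choose $\eps$ so that this is at most $\eta\psi$. Then
$$
|z'^h-z^h|\le h\eta\psi(1-3\psi/4)^{h-1}\le C\eta e^{-h\psi/2}.
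$$
Harnack's inequality in the disc of centre $z$ and radius $\psi$ gives $|P(z',x)-P(z,x)|\le3\eta P(z,x)$. So each of the two pairs
$$
(g,H)=\big(\hat S^h,\,e^{-h(1-|\hat S|)/2}\big),\qquad(g,H)=\big(P(\hat S,x),\,P(\hat S,x)\big)
$$
satisfies $|g|\le H$, and $|g(\lambda')-g(\lambda)|\le C\eta H(\lambda)$ within a cell.

Both $\mu$ and $\mu_0$ are symmetric and satisfy the right side of (\ref{DU1}). Hence they have no atom at zero, and there is $\delta=(1+\eps)^{-k_0}$ such that $|\mu(I)/\mu_0(I)-1|\le\eta$ for all cells $I\subset[-\delta,\delta]$. For such a cell,
\begin{align*}
\Big|\int_Ig\,d(\mu-\mu_0)\Big|&\le\frac1{\mu_0(I)}\iint_{I\times I}|g(\lambda')-g(\lambda)|\,\mu(d\lambda')\mu_0(d\lambda)+\eta\int_I|g|\,d\mu_0\\
&\le C\eta\int_IH\,d\mu_0 .
\end{align*}
Sum over these cells. For the first pair, (\ref{major}) applied to $\mu_0$ and (\ref{Rlow}) give $|\sigma_Y(h)-R(h)|\le C\eta R(h)+o(R(h))$. So $\sigma_Y\sim R$. For the second pair we obtain (\ref{star}) with $C\eta$ in place of $\eps$, and the rest of the proof of Theorem \ref{spec} applies.
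\end{proof}

\subsection{The converse for regularly varying tails}

\begin{Theo}\label{converse}
Let $S$ be aperiodic, with $\bar S$ regularly varying of index $-\beta$, $0<\beta<1$. For any second order stationary process $\mathbf X$,
\begin{enumerate}[(i)]
\item $\sigma_Y(h)=O(r(b(h)))$ if and only if $v_X(n)=O(r(n))$;
\item $\sigma_Y(h)\sim\dfrac{\Gamma(1+\alpha/\beta)}{\Gamma(1+\alpha)}\,r(b(h))$ if and only if (Var) holds.
\end{enumerate}
\end{Theo}
\begin{proof}
See Appendix \ref{Aconverse}.
\end{proof}

For these laws, the theorem identifies all the processes which satisfy the conclusion of Theorem \ref{main}(i). The restriction $\alpha<1$ matters: a white noise has $v_X(n)=c/n$, whereas $\sigma_Y(h)=0$ for $h\ge1$.

\subsection{The best exponents under a lower bound on the tail}

Under (\ref{onesided}), the bound $\sigma_X(n)=O(n^{-\alpha})$ leads to the exponent $\alpha/\beta$ \cite{PV}. The other two measures of memory lead to different answers.

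\begin{Theo}\label{sharp}
In (i) and (ii), let $S$ be aperiodic and satisfy (\ref{onesided}).
\begin{enumerate}[(i)]
\item If near zero $\mu$ has a density which is $O(|\lambda|^{\alpha-1})$, then
$$
\sigma_Y(h)=O(h^{-\kappa}),\qquad\kappa=\min\Big(\frac\alpha\beta,\frac{1+\alpha}2\Big),
$$
with an additional factor $\log h$ when $\alpha/\beta=(1+\alpha)/2$.
\item If $v_X(n)=O(n^{-\alpha})$, then $\sigma_Y(h)=O(h^{-\alpha/2})$.
\item Neither exponent can be increased. In particular, for $r(x)\sim x^{-\alpha}$, there are an aperiodic law with $\bar S(x)\ge1/\log x$ for large $x$, a process satisfying (Spec) and a process satisfying (Var), for which respectively
$$
\limsup_{h\to\infty}h^{\frac{1+\alpha}2+\eps}|\sigma_Y(h)|=\infty
\quad\text{and}\quad
\limsup_{n\to\infty}n^{\frac\alpha2+\eps}v_Y(n)=\infty
$$
for every $\eps>0$.
\end{enumerate}
\end{Theo}
\begin{proof}
See Appendix \ref{Asharp}.
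\end{proof}

For the law in (iii), $R$ decreases faster than every power, by Proposition \ref{rates}(ii). So even for aperiodic laws, (Cov) cannot be replaced by (Spec) or (Var) in Theorem \ref{main}, and (\ref{H}) cannot be removed from Proposition \ref{reg}. The second process also shows that aperiodic sampling can increase memory as measured by the sample mean: $v_X(n)$ has order $n^{-\alpha}$, while $v_Y(n)=n^{-\alpha/2+o(1)}$ along a subsequence. We do not know whether the logarithm in (i) is needed.

\section{Random sampling of generalised fractional processes}\label{Sea}

Let $\mathbf X$ have an even spectral density
\begin{equation}\label{seas}
f_X(\lambda)=g(\lambda)\prod_{j=1}^M|e^{i\lambda}-e^{i\theta_j}|^{-2d_j},\qquad0<d_j<1/2 .
\end{equation}
The $\theta_j\in]-\pi,\pi]$ are distinct, and $g\ge0$ is periodic and $C^\infty$ with $g(\theta_j)>0$. For example, $g$ can be the spectral density of an invertible ARMA process. Put
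$$
c_j=2\Gamma(1-2d_j)\sin(\pi d_j)\lim_{\lambda\to\theta_j}|\lambda-\theta_j|^{2d_j}f_X(\lambda)>0 .
$$
Deterministic sampling of these processes is described in \cite{PV}. The next result covers all other laws.

\begin{Prop}\label{season}
Assume (\ref{seas}). Let $S$ be non-deterministic with span $q$, and let $J=\{j:q\theta_j\in2\pi\Z\}$.
\begin{enumerate}[(i)]
\item If $J$ is empty, then $\sigma_Y(h)=O(h^{-A})$ for every $A>0$.
\item Otherwise let $d=\max_{j\in J}d_j$, and define $R$ from $r(x)=\min(1,x^{2d-1})$. Then
$$
\sigma_Y(h)=R(h)\Big(\sum_{j\in J,\ d_j=d}c_j\cos(ah\theta_j)+o(1)\Big),
$$
and $\mathbf Y$ has long memory if and only if $\sum n^{2d-1}/m(n)=\infty$.
\end{enumerate}
\end{Prop}
\begin{proof}
Let $\Theta$ be the set of the $q$ multiples of $2\pi/q$ on the circle. For $\theta\in\Theta$, take a smooth function $\chi_\theta$ equal to $1$ near $\theta$, whose support contains no other point of $\Theta\cup\{\theta_1,\dots,\theta_M\}$. Put
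$$
u_\theta(n)=\int_{-\pi}^\pi e^{in(\lambda-\theta)}\chi_\theta(\lambda)f_X(\lambda)\,d\lambda .
$$
Since $|\hat S|<1$ outside $\Theta$, and $T_h\equiv ah$ modulo $q$, formula (\ref{cov}) gives
\begin{equation}\label{split}
\sigma_Y(h)=\sum_{\theta\in\Theta}e^{iah\theta}\,\E u_\theta(T_h)+O(\rho^h),\qquad\rho<1 .
\end{equation}
If $\theta$ is not a pole, $\chi_\theta f_X$ is smooth and $u_\theta(n)=O(n^{-A})$. As $T_h\ge h$, this proves (i).

If $\theta=\theta_j$, then $(\chi_\theta f_X)(\theta+\lambda)$ is the product of a smooth function and $|1-e^{i\lambda}|^{-2d_j}$. So $u_\theta$ is the convolution of a rapidly decreasing sequence with the FARIMA covariance
$$
\int_{-\pi}^\pi e^{in\lambda}|1-e^{i\lambda}|^{-2d_j}d\lambda\sim2\Gamma(1-2d_j)\sin(\pi d_j)\,n^{2d_j-1},
$$
and $u_\theta(n)\sim c_jn^{2d_j-1}$. Thus $u_\theta(n)/\sigma_0(n)$ tends to $c_j$ if $\theta=\theta_j$ with $d_j=d$, and to zero for the other $\theta\in\Theta$. As in the proof of Theorem \ref{main}, $\E u_\theta(T_h)/R(h)$ has the same limit. The expansion follows from (\ref{Rlow}) by taking real parts in (\ref{split}).

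When $q$ divides $h$, all the cosines equal $1$. Since $R$ is decreasing, $\sigma_Y$ is absolutely summable exactly when $R$ is, and the proof of Theorem \ref{main}(ii) gives the criterion.
\end{proof}

This settles the question of \cite[Section 4.1]{PV}. A non-deterministic law with finite mean preserves the long memory of (\ref{seas}) if and only if some pole is a multiple of $2\pi/q$. For an aperiodic law only a pole at zero can survive, even if the seasonal poles are stronger.

\section{Appendix}

\subsection{Proof of Lemma \ref{sector}}\label{Asector}

By aperiodicity, the five quantities are bounded above and below away from $\lambda=0$. So we only consider small $\lambda>0$, and put $x=1/\lambda$. The lower bound in (\ref{H}) gives $x\bar S(x)\ge c$ and
$$
x\bar S(x)\le m(x)\le1+C\bar S(x)\int_1^x(x/y)^{\beta_2}dy\le Cx\bar S(x).
$$
Hence $\Phi(\lambda)\asymp\bar S(x)$ by (\ref{Phim}), and
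$$
1-|\hat S(\lambda)|\le|1-\hat S(\lambda)|\le\E|1-e^{i\lambda T_1}|\le2\lambda m(x)\le C\bar S(x).
$$
By the upper bound in (\ref{H}), there is $\eps\in]0,1[$ such that $\bar S(\eps x)\ge2\bar S(x)$ for large $x$. The event $\{\eps x<T_1\le x\}$ then has probability at least $\bar S(x)$, and on it $\eps/2\le\lambda W\le1$. So (\ref{sym}) gives $1-|\hat S(\lambda)|\ge c\bar S(x)$. The last assertion follows from $\Phi(s)\asymp\bar S(1/s)$ and (\ref{H}).

\subsection{Proof of Theorem \ref{converse}}\label{Aconverse}

By Potter's bounds, (\ref{H}) holds with any $\beta_1\in]0,\beta[$, and $m$ is regularly varying with index $1-\beta$. So the ``if'' parts follow from Propositions \ref{reg} and \ref{rates}.

The converse is a Tauberian statement for the averages $\E\sigma_X(T_h)$. Such averages were studied as summability methods by Bingham \cite{Bi}. Here the only Tauberian condition is the positivity of $\mu$. We first obtain an upper bound on $\mu$, and then identify its scaling limits, as is done in \cite{DU} for the Fej\'er kernel.

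We use the classical expansion for laws attracted to the positive stable law \cite[Chapter XVII]{Fe}: as $\lambda\downarrow0$,
\begin{equation}\label{stable}
1-\hat S(\lambda)\sim e^{-i\pi\beta/2}\,\Gamma(1-\beta)\bar S(1/\lambda)\sim e^{-i\pi\beta/2}\,\Phi(\lambda).
\end{equation}
Fix $\gamma$ with $\alpha<\gamma\beta<1$. For $t>0$ and $|z|\le1$ put
$$
K_t(z)=\big(1+t(1-z)\big)^{-\gamma}=\sum_{h\ge0}w_t(h)z^h,
$$
where
$$
0<w_t(h)=\frac{\Gamma(h+\gamma)}{\Gamma(\gamma)\,h!}\,\frac{t^h}{(1+t)^{h+\gamma}}\le Ct^{-\gamma}(h+1)^{\gamma-1}e^{-h/(1+t)} .
$$
The function $R$ is regularly varying with index $-\alpha/\beta>-\gamma$. Hence, by Karamata's theorem and (\ref{RV}), as $t\to\infty$,
\begin{equation}\label{weights}
\sum_hw_t(h)R(h)=O(r(b(t))),\qquad t^{-\gamma}=o(r(b(t))).
\end{equation}
By (\ref{cov}) and Lemma \ref{sector},
\begin{equation}\label{kernel}
\sum_hw_t(h)\sigma_Y(h)=\int\re K_t(\hat S)\,d\mu,\qquad|K_t(\hat S(\lambda))|\le\big(1+ct\Phi(|\lambda|)\big)^{-\gamma}.
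\end{equation}

$\bullet$ Proof of (i). Suppose that $\sigma_Y=O(R)$. Choose $\theta\in]\pi\beta/2,\pi/2[$ with $\gamma\theta<\pi/2$. By (\ref{stable}) there is $\delta>0$ such that $|\arg(1+t(1-\hat S(\lambda)))|\le\theta$ for all $t>0$ and $|\lambda|\le\delta$. For these $\lambda$,
$$
\re K_t(\hat S(\lambda))\ge\cos(\gamma\theta)\,|K_t(\hat S(\lambda))| .
$$
If $|\lambda|\le1/b(t)$, then $t|1-\hat S(\lambda)|\le C$, so $|K_t(\hat S(\lambda))|\ge c$. If $|\lambda|>\delta$, then $|K_t(\hat S(\lambda))|\le Ct^{-\gamma}$. By (\ref{weights}) and (\ref{kernel}), for large $t$,
$$
c\,\mu[-1/b(t),1/b(t)]\le\sum_hw_t(h)\sigma_Y(h)+Ct^{-\gamma}\le Cr(b(t)).
$$
As $b$ is continuous and tends to infinity, (\ref{DU2}) gives $v_X=O(r)$.

$\bullet$ Proof of (ii). Suppose that $\sigma_Y\sim R$. By (i), the bound (\ref{potter}) holds. For each fixed $h$ we have $w_t(h)=O(t^{-\gamma})$, so (\ref{weights}) and (\ref{kernel}) give
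\begin{equation}\label{diff}
\int\re K_t(\hat S)\,d(\mu-\mu_0)=o(r(b(t))).
\end{equation}
For $t\ge1$ define a measure on the real line by $\mu^t(A)=\mu(A/b(t))/r(b(t))$. By (\ref{potter}) this family is vaguely relatively compact. Let $\mu^\infty$ be a limit point as $t\to\infty$. By (\ref{DU2}), $\mu^\infty[-u,u]\le Cu^\alpha$ for all $u>0$. The same rescaling of $\mu_0$ converges to the symmetric measure giving mass $c_\alpha u^\alpha$ to $[-u,u]$. Put
$$
Q(u)=\mu^\infty[-u,u]-c_\alpha u^\alpha,\qquad k(u)=\re\big(1+e^{i\pi\beta/2}u^\beta\big)^{-\gamma}.
$$

Fix $y>0$. By (\ref{stable}) and the regular variation of $\Phi$,
$$
\re K_{y^\beta t}\big(\hat S(u/b(t))\big)\longrightarrow k(y|u|)
$$
uniformly for $u$ in compact sets. By (\ref{kernel}) and Lemma \ref{sector}, the modulus of the left side is at most $C_y|u|^{-\gamma\beta_1}$ for $1\le|u|\le\pi b(t)$. Choose $\beta_1$, and $\alpha'$ in (\ref{potter}), so that $\alpha<\alpha'<\gamma\beta_1$. Then the region $|u|>U$ contributes $O(U^{\alpha'-\gamma\beta_1})$ to the rescaled integrals, uniformly in $t$. We may therefore pass to the limit in (\ref{diff}), written with $y^\beta t$ in place of $t$, and get $\int_0^\infty k(yu)\,dQ(u)=0$.

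We have $k'(u)=O(u^{\beta-1})$ at zero, and $|k(u)|+u|k'(u)|=O(u^{-\gamma\beta})$ at infinity. Integrating by parts, we see that the bounded function $Q_1(u)=u^{-\alpha}Q(u)$ satisfies
$$
\int_0^\infty Q_1(u/y)\,u^{\alpha+1}k'(u)\,\frac{du}u=0\qquad\text{for all }y>0 .
$$
This is a convolution equation on the multiplicative group $]0,\infty[$, with an integrable kernel. Wiener's theorem \cite[Section 4.8]{BGT} states that a bounded solution vanishes almost everywhere if the Fourier transform of the kernel has no zero.

For $\re\zeta>0$ and $0<\re z<\gamma\beta$, Euler's beta integral and analytic continuation in $\zeta$ give
$$
\int_0^\infty u^{z-1}(1+\zeta u^\beta)^{-\gamma}du=\zeta^{-z/\beta}\,\frac{\Gamma(z/\beta)\Gamma(\gamma-z/\beta)}{\beta\,\Gamma(\gamma)} .
$$
Average over $\zeta=e^{\pm i\pi\beta/2}$ and integrate by parts. With $z=\alpha+i\tau$, the Fourier transform of the kernel is
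$$
\int_0^\infty u^zk'(u)\,du=-z\cos\Big(\frac{\pi z}2\Big)\frac{\Gamma(z/\beta)\Gamma(\gamma-z/\beta)}{\beta\,\Gamma(\gamma)} .
$$
It has no zero because $0<\alpha<1$. So $Q=0$ almost everywhere, and everywhere by right continuity. Since this holds for every limit point, $\mu^t[-1,1]\to c_\alpha$. By (\ref{DU1}), this is (Var).

\subsection{Proof of Theorem \ref{sharp}}\label{Asharp}

$\bullet$ Proof of (i). Frequencies outside a neighbourhood of zero give an exponentially small term. So it is enough to bound the sum, over $x=2^k\ge x_0$ with $x_0$ large, of
$$
I(x)=\int_{1/(2x)}^{1/x}|\hat S(\lambda)|^h\lambda^{\alpha-1}d\lambda .
$$
By (\ref{sym}), $|\hat S(\lambda)|^h\le\exp(-ch\,\E(1-\cos\lambda W))$. We split this expectation according to whether $W\le x$ or $W>x$, and put $p=\P(W>x)$.

By (\ref{onesided}), $\P(W>y)\ge c_0y^{-\beta}$ for $y\ge1$. Take $y=(c_0/(2p))^{1/\beta}$, which exceeds $1$ for large $x$. Then $\P(W>y)\ge2p$, so $\P(y<W\le x)\ge p$. On the range of integration, therefore,
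$$
\E(1-\cos\lambda W;\,W\le x)\ge c\,x^{-2}y^2p=c\,x^{-2}p^{1-2/\beta}.
$$

For the large values of $W$ we use Jensen's inequality, as in Esseen's method for concentration functions \cite{Es}:
$$
\exp\big(-ch\,\E(1-\cos\lambda W;\,W>x)\big)\le\E\big(e^{-chp(1-\cos\lambda W)}\,\big|\,W>x\big).
$$
For $j>x$ and $A>0$, periodicity gives $\int_0^{1/x}e^{-A(1-\cos j\lambda)}d\lambda\le Cx^{-1}A^{-1/2}$. Altogether,
$$
I(x)\le Cx^{-\alpha}(hp)^{-1/2}\exp\big(-chx^{-2}p^{1-2/\beta}\big).
$$
Apply $e^{-u}\le C_\theta u^{-\theta}$ with $\theta\ge\theta_0=\beta/(4-2\beta)$. The resulting exponent of $p$ is $\theta(2/\beta-1)-1/2\ge0$. Since $p\le1$,
\begin{equation}\label{block}
I(x)\le C_\theta\,x^{2\theta-\alpha}h^{-1/2-\theta}.
\end{equation}

For $x\le h^{1/2}$ take $\theta=1$; these terms sum to $O(h^{-(1+\alpha)/2})$. For $x\ge h^{1/\beta}$ use $I(x)\le Cx^{-\alpha}$; these terms sum to $O(h^{-\alpha/\beta})$. In between take $\theta=\theta_0$. The right side of (\ref{block}) is then a power of $x$, with order $h^{-(1+\alpha)/2}$ at $x=h^{1/2}$ and $h^{-\alpha/\beta}$ at $x=h^{1/\beta}$. Its dyadic sum is $O(h^{-\kappa})$ if these two orders differ, and $O(h^{-\kappa}\log h)$ otherwise.

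$\bullet$ Proof of (ii). By (\ref{sym}) and aperiodicity, $1-|\hat S(\lambda)|\ge c\lambda^2$ on $[-\pi,\pi]$. Hence $|\sigma_Y(h)|\le\int e^{-ch\lambda^2}\mu(d\lambda)=O(h^{-\alpha/2})$ by (\ref{DU2}).

$\bullet$ Proof of (iii). The order $h^{-\alpha/\beta}$ is attained by $\mathbf X^0$ when $\bar S(x)\sim x^{-\beta}$. Also, $\sigma_Y(h)=O(h^{-\omega})$ with $0<\omega<1$ implies $v_Y(n)=O(n^{-\omega})$. So the optimality of both exponents will follow from the two announced examples.

\emph{The law.} Start from $N_1=1$, $N_2=2$, $p_1=1$, $p_2=1/2$, $p_3=1/4$. For $k\ge3$ define successively
$$
B_k=\frac{2N_{k-1}}{p_k},\qquad\eta_k=B_k^{-k},\qquad p_{k+1}=\eta_k^2,\qquad N_k=\lceil e^{1/p_{k+1}}\rceil .
$$
Let $S(N_k)=p_k-p_{k+1}$ for $k\ge1$. This law charges $1$ and $2$, so it is aperiodic. For $k\ge3$ and $N_k\le x<N_{k+1}$ we have $\bar S(x)=p_{k+1}\ge1/\log x$.

Put $h_k=\lfloor(10B_k\eta_k)^{-2}\rfloor$. Then $h_k=\eta_k^{-2+o(1)}$ and $k=\eta_k^{-o(1)}$. Also $\eta_{k+1}\le\eta_k^2/4$, so the intervals $[\eta_k,2\eta_k]$ are disjoint.

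\emph{Its characteristic function.} Since $N_k\eta_k\ge1/\eta_k$ and $B_k\eta_k<1$, the interval $[\eta_k,2\eta_k]$ contains at least $cN_k\eta_k$ of the disjoint intervals
$$
I_{k,j}=\Big\{\lambda=\frac{2\pi j+s}{N_k}:\ |s|\le B_k\eta_k\Big\},\qquad j\in\Z .
$$
Take $\lambda$ in one of them. Let $\xi=\lambda T_1$ on $\{T_1<N_k\}$ and $\xi=s$ on $\{T_1\ge N_k\}$. Then $|\xi|\le B_k\eta_k$, and $e^{i\xi}=e^{i\lambda T_1}$ outside an event of probability $p_{k+1}=\eta_k^2$. Put
$$
\tau(\lambda)=\E\xi=\lambda\,\E(T_1;\,T_1<N_k)+p_ks .
$$
Taylor's formula gives $|\hat S(\lambda)-e^{i\tau(\lambda)}|\le\frac12\var(\xi)+2\eta_k^2\le B_k^2\eta_k^2$. Therefore
\begin{equation}\label{reson}
|\hat S(\lambda)^h-e^{ih\tau(\lambda)}|\le1/100,\qquad0\le h\le h_k .
\end{equation}

On each of these intervals $\tau$ is affine and increasing. At the left end it is at most $2\eta_kN_{k-1}-p_kB_k\eta_k=0$, and at the centre it is positive. So we can pick $\lambda_k\in[\eta_k,2\eta_k]$ with $\tau(\lambda_k)=0$.

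On each interval, $h_k\tau$ varies by at least $2h_kp_kB_k\eta_k\ge h_k\eta_k$, which tends to infinity. Hence, for $k\ge k_0$, $\cos(h_k\tau)\ge1/2$ on at least a quarter of each interval. By (\ref{reson}), there is a set $E_k\subset[\eta_k,2\eta_k]$ of Lebesgue measure at least $c\eta_k^2$ on which $\re\hat S^{h_k}\ge2/5$.

\emph{The first process.} Let $\zeta_k$ be independent symmetric random signs, and
$$
f_X(\lambda)=f_0(\lambda)\Big(1+\sum_{k\ge k_0}\frac{\zeta_k}k\,\mathbf 1_{E_k}(|\lambda|)\Big).
$$
For every choice of signs this is a spectral density satisfying (Spec). By (\ref{cov}), $\sigma_Y(h_k)=\zeta_kA_k+Z_k$, where $Z_k$ does not depend on $\zeta_k$ and
$$
A_k=\frac2k\int_{E_k}\re\big(\hat S(\lambda)^{h_k}\big)f_0(\lambda)\,d\lambda\ge\frac{c\,\eta_k^{1+\alpha}}k=h_k^{-\frac{1+\alpha}2+o(1)} .
$$
Each event $\{|\sigma_Y(h_k)|\ge A_k\}$ has probability at least $1/2$. By Fatou's lemma, infinitely many of them occur with probability at least $1/2$. Any choice of signs in this last event gives the first example.

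\emph{The second process.} Take
$$
\mu=\mu_0+\sum_{k\ge3}\frac{\eta_k^\alpha}k\,(\delta_{\lambda_k}+\delta_{-\lambda_k}).
$$
The added mass in $[-\lambda,\lambda]$ is $o(\lambda^\alpha)$, so (Var) holds by (\ref{DU1}). We have
$$
v_Y(n)=\int\E\Big|\frac1n\sum_{j=1}^ne^{i\lambda T_j}\Big|^2\mu(d\lambda)=\int\frac1{n^2}\sum_{j,l=1}^n\re\big(\hat S(\lambda)^{|j-l|}\big)\,\mu(d\lambda).
$$
The integrand is nonnegative. By (\ref{reson}) it is at least $99/100$ when $n=h_k$ and $\lambda=\pm\lambda_k$. Thus $v_Y(h_k)\ge\eta_k^\alpha/k=h_k^{-\alpha/2+o(1)}$, which completes the proof.

\end{document}
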